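\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[parfill]{parskip}
\usepackage{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\wt}{w^{(t)}}
\newcommand{\wT}{w^{(T)}}
\DeclareMathOperator{\marg}{marg}
\DeclareMathOperator{\dist}{dist}

\title{On the Perceptron's Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moran, Nachum, Panasoff and Yehudayoff showed that a perceptron with a suitably
growing threshold finds a hyperplane of almost optimal margin. We give a shorter
proof, in which the only addition to Novikoff's argument is a comparison of three
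chords of a concave function. It yields their bound on the running time and
improves both of the margin estimates that their proof arrives at. The constant
printed in their statement is too large: we give a counterexample and determine
the best constant that can replace it.
\end{abstract}

\section{Introduction}

Rosenblatt's perceptron~\cite{Ros} classifies a point $x\in\RR^d$ by the sign of
$w\cdot x$. It is trained on examples $(x_i,y_i)$ with $y_i\in\{\pm1\}$ by adding
$y_ix_i$ to $w$ whenever $y_i\,w\cdot x_i$ fails to exceed a threshold. Only the
products $y_ix_i$ matter, so we treat the sample as a finite non-empty set
$Z\subset\RR^d$ of positively labelled examples.

\medskip
\begin{defn}
The margin of a vector $w\neq0$ is $\marg(w)=\min_{z\in Z}w\cdot z/\|w\|$.
The optimal margin is $\eps^*=\max_{w\neq0}\marg(w)$, and $w^*$ is a unit vector
that attains it. The radius of the sample is $R=\max_{z\in Z}\|z\|$.
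\end{defn}

We assume that $\eps^*>0$. The goal is to get a margin close to $\eps^*$ without
knowing $\eps^*$.

\subsubsection*{Overview}

The results and the related work are described in three parts. Statements
of~\cite{MNPY} are quoted and numbered according to its arXiv version.

\textbf{(i) Variants of the perceptron (Section~\ref{sec:var}).}
A constant threshold guarantees up to half of the optimal margin~\cite{KM}. To go
further, Moran, Nachum, Panasoff and Yehudayoff~\cite{MNPY} defined the
$\infty$-perceptron, which has a parameter $\alpha=2(1-\delta)\in(1,2)$. Their
main theorem (Theorem~2.3 there) states that for $R\leq1$ it makes at most
$(1/\eps^*)^{2/(2-\alpha)}$ updates and has margin at least $\alpha\eps^*/2$.
Their proof arrives at two smaller estimates for the margin,\footnote{When the
first estimate is rewritten in~\cite{MNPY} in terms of $\delta$, its exponent
appears as $(2-\delta)/\delta$. It should be
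$\alpha/(2-\alpha)=(1-\delta)/\delta$.}
\begin{equation}\label{eq:old}
\frac{\alpha}{2}\eps^*-(\eps^*)^{\alpha/(2-\alpha)}
\qquad\text{and}\qquad
\big(1-2\delta-\delta\ln(1/\delta)\big)\eps^*.
\end{equation}
The first rests on a monotonicity statement, which is proved in an appendix by
two rounds of differentiation and estimation. The second is obtained by repeating
the argument with an auxiliary, suboptimal hyperplane. We keep their use of
Novikoff's inequalities~\cite{Nov}, and replace both the appendix and the
auxiliary hyperplane by one comparison of chords. Both estimates improve as a
result (Theorem~\ref{thm:main}).

The closest earlier work is by Panagiotakopoulos and Tsampouka. Their
$t$-margitron~\cite[Theorem~1]{PT1} has threshold $bt^{\alpha-1}$ and guarantees
the fraction $(R^2/b+2/\alpha)^{-1}$ of $\eps^*$. The idea of using Novikoff's
inequalities to cancel the running time from the margin bound appears there, and
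we use it too. Their theorem does not give~\eqref{eq:old}: for $R=1$ and
$b=\alpha/2$, which matches the leading term of the $\infty$-perceptron's
threshold, the fraction is $\alpha/4$. Their perceptron with dynamic
margin~\cite{PT2} guarantees the fraction $\alpha/2$, with a larger bound on the
number of updates. Much faster algorithms are known if one also changes the
update rule~\cite{Gen,PT3}.

\textbf{(ii) The constant $\alpha/2$ (Section~\ref{sec:const}).}
The bound $\alpha\eps^*/2$ cannot be proved as printed, since two points refute
it for every $\alpha\in(1,2)$. We show that the best valid constant is
$2^{\alpha/2}-2^{1-\alpha/2}$, and that the printed bound does hold when
$\alpha>3/2$ and $\eps^*$ is small enough.

\textbf{(iii) Convex separation (Section~\ref{sec:sep}).}
We also shorten the proof of the sparse separation lemma of~\cite{MNPY}. The tool
is the Minkowski difference, which is standard in work on the distance between
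convex sets; see G\"artner and Jaggi~\cite{GJ} for sparse separators obtained
from Gilbert's algorithm~\cite{Gil}.

\textbf{Summary.}
The simplified proof is that of Theorem~\ref{thm:main} in part~(i), and it does
not depend on the other parts. Part~(ii) shows how much of the printed statement
is true. The algorithms are all taken from earlier work.

\section{Variants of the Perceptron}\label{sec:var}

The variants below differ only in the threshold $\beta(t)$ that is used after $t$
updates. When several examples qualify for an update, any of them may be chosen.

\begin{algorithm}[H]
\textbf{initialize:} $w^{(0)}=0$ and $t=0$

\While{some $z\in Z$ has $\wt\cdot z\leq\beta(t)$}{
$w^{(t+1)}=\wt+z$\\
$t=t+1$
}
return $\wt$
\caption{The perceptron with threshold $\beta(t)$}
\label{alg}
\end{algorithm}

We recall the two halves of Novikoff's argument~\cite{Nov}.

\emph{Part I: A lower bound on the norm.}
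Every example has $z\cdot w^*\geq\eps^*$. So every sum $w$ of $t$ examples, and
$\wt$ in particular, satisfies
\begin{equation}\label{eq:low}
\eps^*t\leq w\cdot w^*\leq\|w\|.
\end{equation}

\emph{Part II: An upper bound on the norm.}
Expanding the square in an update with $z$ gives
\begin{equation}\label{eq:up}
\|w^{(t+1)}\|^2-\|\wt\|^2\leq2\beta(t)+\|z\|^2.
\end{equation}

Let $T$ denote the total number of updates. Both variants in this section have
$\beta(0)=0$, so $T\geq1$. By the stopping rule, the output satisfies
\begin{equation}\label{eq:stop}
\marg(\wT)>\beta(T)/\|\wT\|.
\end{equation}

As a warm-up, consider the \emph{$R$-independent perceptron} of~\cite{MNPY}. Its
threshold starts at $0$. After an update with $z$, a threshold that is smaller
than $\|z\|^2$ is raised to $4\|z\|^2$. The following is Theorem~2.2 there, with
$9$ in place of $10$. There is no need to divide the run into phases.

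\medskip
\begin{theorem}
The $R$-independent perceptron stops within $9R^2/(\eps^*)^2$ updates, and its
output has margin greater than $\eps^*/3$.
\end{theorem}

\begin{proof}
The threshold never exceeds $4R^2$, so \eqref{eq:low} and \eqref{eq:up} give
$(\eps^*t)^2\leq9R^2t$. This bounds $T$. The final threshold is at least every
earlier threshold, and at least $\|z\|^2$ for every $z$ used in an update. Hence
$\eps^*T\|\wT\|\leq\|\wT\|^2\leq3\beta(T)T$. Now apply~\eqref{eq:stop}.
\end{proof}

We turn to the main theorem. The \emph{$\infty$-perceptron} of~\cite{MNPY} with
parameter $\alpha\in(1,2)$ is Algorithm~\ref{alg} with
\[
\beta(t)=\tfrac12\big((t+1)^\alpha-t^\alpha-1\big).
\]

\begin{theorem}\label{thm:main}
Let $R\leq1$. The $\infty$-perceptron stops within $N=(1/\eps^*)^{2/(2-\alpha)}$
updates, and the margin of its output is greater than both
\[
\frac{\alpha}{2}\eps^*-\frac12(\eps^*)^{\alpha/(2-\alpha)}
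\qquad\text{and}\qquad
(2^{\alpha-1}-1)\,\eps^*.
\]
\end{theorem}

\begin{proof}
For real $t\geq1$, consider the chords of the concave function $x^{\alpha-1}$
over $[1,t+1]$, $[t,t+1]$ and $[t,2t]$. The endpoints move to the right, so the
slopes do not increase. Multiplied by $t$, the slopes are
\[
(t+1)^{\alpha-1}-1\ \geq\ t(t+1)^{\alpha-1}-t^\alpha\ \geq\
(2^{\alpha-1}-1)\,t^{\alpha-1}.
\]
The average of the first two terms is $\beta(t)$, and the middle term is
$\frac2\alpha t\beta'(t)$. Thus
\begin{equation}\label{eq:chord}
\beta(t)\ \geq\ \tfrac2\alpha\,t\beta'(t)\ \geq\ (2^{\alpha-1}-1)\,t^{\alpha-1}.
\end{equation}

The right side of~\eqref{eq:up} is at most $(t+1)^\alpha-t^\alpha$. Summing and
using~\eqref{eq:low}, we get $\eps^*t\leq\|\wt\|\leq t^{\alpha/2}$ throughout the
run. Hence $T\leq N$, and by \eqref{eq:stop} and~\eqref{eq:chord},
\[
\marg(\wT)>\frac{\beta(T)}{T^{\alpha/2}}
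\geq(2^{\alpha-1}-1)\frac{T^{\alpha/2}}{T}\geq(2^{\alpha-1}-1)\,\eps^*.
\]
The left inequality in~\eqref{eq:chord} says that $\beta(t)/t^{\alpha/2}$ has
non-positive derivative for $t\geq1$. Since
$(N+1)^\alpha-N^\alpha\geq\alpha N^{\alpha-1}$, we also get
\[
\frac{\beta(T)}{T^{\alpha/2}}\geq\frac{\beta(N)}{N^{\alpha/2}}
\geq\frac{\alpha N^{\alpha-1}-1}{2N^{\alpha/2}}
=\frac{\alpha}{2}\eps^*-\frac12(\eps^*)^{\alpha/(2-\alpha)}.\qedhere
\]
\end{proof}

\begin{rem}
The theorem implies both estimates in~\eqref{eq:old}. This is clear for the
first. For the second, note that
\[
2^{\alpha-1}-1=2\cdot4^{-\delta}-1\geq1-(4\ln2)\delta>1-3\delta.
\]
This exceeds $1-2\delta-\delta\ln(1/\delta)$ when $\delta\leq1/e$, and the latter
quantity is negative when $1/e<\delta<1/2$. So the margin is greater than
$(1-3\delta)\eps^*$, with no logarithmic loss, after at most
$(1/\eps^*)^{1/\delta}$ updates.
\end{rem}

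\section{The Constant \texorpdfstring{$\alpha/2$}{alpha/2}}\label{sec:const}

This section compares Theorem~\ref{thm:main} with the bound $\alpha\eps^*/2$
printed in~\cite{MNPY}. Throughout, $R\leq1$, $\delta=1-\alpha/2$,
$c=\beta(1)=2^{\alpha-1}-1$, and $w=\wT$ is the output of the
$\infty$-perceptron.

\medskip
\begin{example}\label{ex}
Let $Z$ consist of two unit vectors with inner product $\rho\in(c,1)$. The
algorithm stops after one update, with margin $\rho$, whereas
$\eps^*=\sqrt{(1+\rho)/2}$. For instance, if $\alpha=3/2$ and $\rho=1/2$, then
the margin is $1/2$ and $\alpha\eps^*/2=3\sqrt3/8>0.64$.
\end{example}

The example works for every $\alpha$. As $\rho$ decreases to $c$, the optimal
margin decreases to $2^{-\delta}$, and $\rho/\eps^*$ tends to
\[
2^\delta c=2^{1-\delta}-2^\delta\leq1-2\delta<\alpha/2.
\]
Here we used that $2^{1-\delta}-2^\delta$ is convex on $[0,1/2]$, with values $1$
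and $0$ at the endpoints. A different threshold would not help. In the example
$N<2$, so every version of Algorithm~\ref{alg} that obeys the bound on the number
of updates returns $0$ or one of the two vectors.

The constant $c$ of Theorem~\ref{thm:main} is therefore within a factor of
$2^\delta$ of the best possible. That factor can be gained by considering one
more update.

\medskip
\begin{claim}
The output satisfies $\marg(w)\geq2^\delta c\,\eps^*$. By Example~\ref{ex}, the
constant $2^\delta c=2^{\alpha/2}-2^{1-\alpha/2}$ is optimal.
\end{claim}

\begin{proof}
Let $z\in Z$ minimize $w\cdot z$, and write $w\cdot z=\kappa\beta(T)$ with
$\kappa>1$. Applying~\eqref{eq:low} to $w+z$ gives
\[
\big(\eps^*(T+1)\big)^2\leq\|w+z\|^2\leq T^\alpha+2\kappa\beta(T)+1
\leq\kappa^2(T+1)^\alpha,
\]
so $\kappa\geq\eps^*(T+1)^\delta$. The slope of the chord of $x^{\alpha-1}$ over
$[u,T+1]$ is
\[
s(u)=(\alpha-1)\int_0^1\big(ru+(1-r)(T+1)\big)^{\alpha-2}\,dr,
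\]
which is convex in $u>0$. Therefore\footnote{After a change of variables, this is
the lower bound of Liu and Wang~\cite[Lemma~4.8]{LW} on the binary Tsallis
entropy of order $\alpha$.}
\[
\frac{\beta(T)}{T}=\frac{s(1)+s(T)}{2}\geq s\Big(\frac{T+1}{2}\Big)
=c\,\Big(\frac{2}{T+1}\Big)^{2\delta}.
\]
Since $\|w\|\leq T^{1-\delta}$ and $T\geq1$, we conclude that
\[
\marg(w)\geq\frac{\kappa\beta(T)}{T^{1-\delta}}
\geq\Big(\frac{4T}{T+1}\Big)^{\delta}c\,\eps^*\geq2^\delta c\,\eps^*.\qedhere
\]
\end{proof}

The optimal margin in Example~\ref{ex} is large. For $\alpha>3/2$, this is
necessary for the printed bound to fail.

\medskip
\begin{claim}
If $\delta<1/4$ and $(\eps^*)^{1/\delta-4}\leq\delta^2/2$, then
$\marg(w)\geq\alpha\eps^*/2$.
\end{claim}

\begin{proof}
Let $v=w/\|w\|$ and $\eta=(\delta\eps^*)^2/2$. If $\|v-w^*\|\leq\delta\eps^*$,
then $v\cdot z\geq(1-\delta)\eps^*$ for all $z\in Z$, as required. Otherwise
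$v\cdot w^*<1-\eta$, and~\eqref{eq:low} gives
$(1+\eta)\eps^*T\leq\|w\|\leq T^{\alpha/2}$. The last display in the proof of
Theorem~\ref{thm:main} then applies with $(1+\eta)\eps^*$ in place of $\eps^*$,
so
\[
\marg(w)>(1-\delta)(1+\eta)\eps^*-\tfrac12\big((1+\eta)\eps^*\big)^{1/\delta-1}.
\]
We have $(1+\eta)^{1/\delta-1}\leq e^{\delta/2}<3/2$, and
$(\eps^*)^{1/\delta-1}\leq\eta\eps^*$ by assumption. The subtracted term is thus
at most $\frac34\eta\eps^*\leq(1-\delta)\eta\eps^*$.
\end{proof}

\section{Convex Separation}\label{sec:sep}

The output of the perceptron is a sum of few examples, so the algorithm can be
used to prove that sparse separating hyperplanes exist. The next lemma is
Lemma~4.2 of~\cite{MNPY}, where the bounds are $100/\eps^2$ and $\eps/30$. The
proof there lifts the two sets to $\RR^{d+1}$ and shows that they contribute
almost equally to the output. If we run the algorithm on differences, they
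contribute exactly equally.

\medskip
\begin{lem}[Sparse separation]
Let $\eps>0$, and let $K,L\subset\RR^d$ be non-empty convex sets with
$\|p-q\|\leq1$ for all $p\in K$ and $q\in L$. If $\dist(K,L)\geq\eps$, then there
are $b\in\RR$ and a sum $w$ of at most $6/\eps^2$ points of $K$ and $-L$ such
that
\[
\frac{w\cdot p-b}{\|w\|}\geq\frac\eps6\quad\text{for all }p\in K,
\qquad
\frac{w\cdot q-b}{\|w\|}\leq-\frac\eps6\quad\text{for all }q\in L.
\]
\end{lem}

\begin{proof}
Run Algorithm~\ref{alg} with constant threshold $1$ on the possibly infinite set
$K-L$. This set is convex, so it contains $\wt/t$ for $t\geq1$. Together
with~\eqref{eq:up}, this gives $\eps t\leq\|\wt\|\leq\sqrt{3t}$. The algorithm
therefore stops after $T\leq3/\eps^2$ updates. Its output $w$ is a sum of $2T$
points of $K$ and $-L$, and $\|w\|\leq3/\eps$. By the stopping rule,
$\inf_{p\in K}w\cdot p$ exceeds $\sup_{q\in L}w\cdot q$ by at least $1$. Take $b$
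to be the average of these two numbers.
\end{proof}

\end{document}
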